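\documentclass[twoside]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\begin{document}

{\large\bf \noindent OPTIMAL SEQUENTIAL PROCEDURES: A SHORT PROOF OF THE
STRUCTURE THEOREM}

\vspace*{12mm}

\small\noindent
We give a short proof of Novikov's characterization of optimal randomized
stopping rules in sequential decision problems for general discrete-time
processes. The risk of a rule truncated at stage $N$ is the sum of a constant,
of non-negative penalties for wrong choices between stopping and continuing,
and of a remainder. Since more data cannot increase the Bayes risk, the
remainder tends to zero uniformly over all stopping rules. The value of the
problem and both directions of the characterization follow together, without
solving the finite-horizon problems.

\smallskip\par
\noindent {\sl Keywords:}\,
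\begin{minipage}[t]{100mm}
sequential analysis, dependent observations, Bayes decision function,
randomized stopping rule, truncation, optimal stopping
\end{minipage} \smallskip

\normalsize
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{\normalsize INTRODUCTION}\label{s1}

Suppose that $X_1,X_2,\dots$ are observed one at a time, and that their joint
law $P_\theta$ is known up to a parameter $\theta\in\Theta$. The dependence
between the observations is arbitrary. We only assume that $(X_1,\dots,X_n)$
has a density $f_\theta^n(x_1,\dots,x_n)$, jointly measurable in
$(\theta,x_1,\dots,x_n)$, with respect to the $n$-th power $\mu^n$ of a
$\sigma$-finite measure $\mu$.

A {\em sequential procedure} $(\psi,\delta)$ consists of two sequences of
measurable functions $\psi_n(x_1,\dots,x_n)\in[0,1]$ and
$\delta_n(x_1,\dots,x_n)\in\mathscr D$, $n\geq1$, where $\mathscr D$ is a
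decision space. On reaching stage $n$, the statistician stops with probability
$\psi_n$, and in that case takes the decision $\delta_n$. Put
$$
t_1^\psi=1,\qquad t_{n+1}^\psi=t_n^\psi(1-\psi_n),\qquad
s_n^\psi=t_n^\psi\psi_n .
$$
The number $\tau_\psi\leq\infty$ of observations taken by the {\em stopping
rule} $\psi$ then satisfies $P_\theta(\tau_\psi\geq n)=E_\theta t_n^\psi$ and
$P_\theta(\tau_\psi=n)=E_\theta s_n^\psi$. (Inside an expectation, functions
are evaluated at $X_1,X_2,\dots$.)

Given a measurable loss function $w(\theta,d)\geq0$ and two probability
measures $\pi_1,\pi_2$ on $\Theta$, define the average loss and the average
sample number by
\begin{equation}\label{WN}
W(\psi,\delta)=\sum_{n=1}^\infty\int E_\theta s_n^\psi w(\theta,\delta_n)\,
d\pi_1(\theta),\qquad
N(\psi)=\int E_\theta\tau_\psi\, d\pi_2(\theta).
\end{equation}
The problem is to minimize $cN(\psi)+W(\psi,\delta)$, where $c>0$ is fixed.
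For $\pi_1=\pi_2$ this is the Bayesian sequential decision problem. Other
choices give the Lagrange functions of constrained problems, among them the
Wald--Wolfowitz problem \cite{WW} and the modified Kiefer--Weiss problem
\cite{Lorden}.

Novikov \cite{Novikov} proved that a rule is optimal exactly when it always
chooses the cheaper of stopping and continuing, with arbitrary randomization at
ties. The cost of continuing is defined as a limit of backward inductions. This
is Theorem 4 of \cite{Novikov}, of which Theorems 5 and 6 there are special
forms. Our aim is a simpler proof under the same hypotheses.

The proof is omitted in \cite{Novikov}, which refers to the hypothesis testing
case \cite{NovikovTwo}, \cite{NovikovMult}. In \cite{NovikovMult} it has four
stages. Each finite-horizon problem is solved, which gives a chain of lower
bounds (Lemma 2 and Theorem 4). The chain is carried to the limit (Theorem 5).
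Its last member is identified with the infimum of the risk (Lemma 6). Finally,
necessity and sufficiency are proved separately, and the latter includes
showing that the rule terminates (Theorem 6). The same route is taken in
\cite{NovikovControl}, and later work such as \cite{FZP} quotes the result.

We keep only the one-step calculation of the first stage, and write it as a
telescoping identity (Lemma \ref{l1}). Such identities are standard. They
underlie the martingale theory of optimal stopping \cite{CRS}, \cite{Neveu} and
the ``thrifty and equalizing'' criterion of Dubins and Savage \cite{DS},
\cite{Sudderth}; a finite-horizon relative for randomized rules is Lemma A.1 in
\cite{Bayer}. The rest of the four stages is replaced by one estimate of the
remainder in the identity (Lemma \ref{l2}), which does not involve the stopping
rule. It comes from the classical fact that free observations cannot increase
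the Bayes risk (see, for example, \cite{DeGroot}). Using this fact to dispose
of the remainder for all rules at once is the only step we put forward as new.

Section \ref{s2} eliminates the decision rule, and Section \ref{s3} contains
the two lemmas. In Section \ref{s4} we read off the theorem (Theorem \ref{t1})
and then derive its constrained and Bayesian forms. The proofs use only the
basic theorems of integration.

\section{\normalsize REDUCTION TO A STOPPING PROBLEM}\label{s2}

Relations between functions of $(x_1,\dots,x_n)$ are understood
$\mu^n$-almost everywhere.

As in \cite{Novikov}, we assume that for every $n$ there is a Bayes decision
function $\delta_n^B$, that is, one for which
\begin{equation}\label{bayes}
l_n:=\int w(\theta,\delta_n^B)f_\theta^n\,d\pi_1(\theta)\leq
\int w(\theta,\delta_n)f_\theta^n\,d\pi_1(\theta)
\end{equation}
for every decision function $\delta_n$. We write $b_n=\int l_n\,d\mu^n$ for
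the Bayes risk with $n$ observations and assume, again as in \cite{Novikov},
that $b_1<\infty$.

For $N>n$, the function $\delta_n^B$ is one of the competitors in
(\ref{bayes}) at stage $N$. Integrating that inequality over
$x_{n+1},\dots,x_N$, which turns $f_\theta^N$ into $f_\theta^n$, we get
\begin{equation}\label{free}
\int l_N\,d\mu(x_{n+1})\dots d\mu(x_N)\leq l_n .
\end{equation}
In particular, all $l_n$ are integrable, and $b_n$ decreases to a limit
$b\geq0$.

By (\ref{bayes}) and Tonelli's theorem,
\begin{equation}\label{WB}
W(\psi,\delta)\geq W(\psi,\delta^B)=\sum_{n=1}^\infty\int s_n^\psi l_n\,d\mu^n .
\end{equation}
It therefore remains to minimize the {\em risk}
$R(\psi)=cN(\psi)+W(\psi,\delta^B)$. Put
$f^n=\int f_\theta^n\,d\pi_2(\theta)$ and $f^0=1$. Since
$E_\theta\tau_\psi=1+\sum_{n\geq1}E_\theta t_{n+1}^\psi$, whether or not
$\tau_\psi$ is finite, and $t_{n+1}^\psi$ depends on $x_1,\dots,x_n$ only,
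\begin{equation}\label{R}
R(\psi)=c+\sum_{n=1}^\infty\int\big(s_n^\psi l_n+c\,t_{n+1}^\psi f^n\big)\,
d\mu^n .
\end{equation}

\section{\normalsize RISK OF TRUNCATED STOPPING RULES}\label{s3}

A rule is {\em truncated} if $\psi_N\equiv1$ for some $N$. For any rule $\psi$,
let $R_N(\psi)$ be the risk of its truncation
$(\psi_1,\dots,\psi_{N-1},1,1,\dots)$. By (\ref{R}),
\begin{equation}\label{RN}
R_N(\psi)=c+\sum_{n=1}^{N-1}\int\big(s_n^\psi l_n+c\,t_{n+1}^\psi f^n\big)\,
d\mu^n+\int t_N^\psi l_N\,d\mu^N .
\end{equation}

We recall the functions in terms of which the theorem is stated. Starting from
$V_N^N=l_N$, define backwards
$$
Q_n^N=cf^n+\int V_{n+1}^N\,d\mu(x_{n+1}),\qquad V_n^N=\min\{l_n,Q_n^N\},
$$
ending with the number $Q_0^N$. The recursion preserves order, and
$V_N^{N+1}\leq l_N=V_N^N$. Hence $V_n^N$ and $Q_n^N$ decrease, as $N\to\infty$,
to limits $V_n$ and $Q_n$. As $0\leq V_n^N\leq l_n$, these limits are
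integrable, and dominated convergence gives
\begin{equation}\label{bell}
Q_n=cf^n+\int V_{n+1}\,d\mu(x_{n+1})\quad(n\geq0),\qquad
V_n=\min\{l_n,Q_n\}\quad(n\geq1).
\end{equation}

The penalty for the choice made by $\psi$ at stage $n$ is
$$
\Delta_n^\psi=\psi_nl_n+(1-\psi_n)Q_n-V_n .
$$
This is a weighted mean of $l_n$ and $Q_n$ minus their minimum. So
$\Delta_n^\psi\geq0$, with equality exactly where
\begin{equation}\label{opt}
I_{\{l_n<Q_n\}}\leq\psi_n\leq I_{\{l_n\leq Q_n\}} .
\end{equation}

\begin{lemma}\label{l1}
For every stopping rule $\psi$ and every $N\geq1$,
\begin{equation}\label{id}
R_N(\psi)=Q_0+\sum_{n=1}^{N-1}\int t_n^\psi\Delta_n^\psi\,d\mu^n
+\int t_N^\psi(l_N-V_N)\,d\mu^N .
\end{equation}
\end{lemma}
{\bf Proof.} Let $a_n=\int t_n^\psi V_n\,d\mu^n$, a finite number.
Substituting $Q_n$ from (\ref{bell}) into $\Delta_n^\psi$ gives
$$
\int t_n^\psi\Delta_n^\psi\,d\mu^n=
\int\big(s_n^\psi l_n+c\,t_{n+1}^\psi f^n\big)\,d\mu^n+a_{n+1}-a_n .
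$$
Sum over $n<N$, and use (\ref{RN}) and $Q_0=c+a_1$. $\Box$

\medskip
Because $0\leq t_N^\psi\leq1$ and $V_N\leq l_N$, the next lemma bounds the last
term of (\ref{id}) for all rules at once.

\begin{lemma}\label{l2}
For every $n\geq1$,
$$
\int(l_n-V_n)\,d\mu^n\leq b_n-b .
$$
\end{lemma}
{\bf Proof.} For $n\leq N$ we have
$$
V_n^N\geq\int l_N\,d\mu(x_{n+1})\dots d\mu(x_N).
$$
Indeed, for $n=N$ both sides are $l_N$. If the inequality holds at $n+1$, then
its right-hand side at $n$ is at most $Q_n^N$; it is also at most $l_n$, by
(\ref{free}), and hence at most $V_n^N$. Integration gives
$\int V_n^N\,d\mu^n\geq b_N$, and letting $N\to\infty$ we obtain
$\int V_n\,d\mu^n\geq b$. $\Box$

\begin{remark}\label{r1}\rm
The finite-horizon result, Theorem 3 of \cite{Novikov}, is not needed for
Theorem \ref{t1}, but it comes from the same calculation. With $V_n^N,Q_n^N$ in
place of $V_n,Q_n$, the proof of Lemma \ref{l1} is unchanged and the last term
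of (\ref{id}) is zero. Thus $R_N(\psi)\geq Q_0^N$, with equality if and only if
(\ref{opt}), with $Q_n^N$ for $Q_n$, holds almost everywhere on
$\{t_n^\psi>0\}$ for all $n<N$.
\end{remark}

\section{\normalsize STRUCTURE OF OPTIMAL STOPPING RULES}\label{s4}

Following \cite{Novikov}, call a rule $\psi$ {\em truncatable} if
$R_N(\psi)\to R(\psi)$ as $N\to\infty$, an infinite limit being allowed. The
next statement comprises Lemma 2 and Theorem 4 of \cite{Novikov}.

\begin{theorem}\label{t1}
Let $\mathscr F$ be any class of truncatable stopping rules that contains all
truncated rules. Then $\inf_{\psi\in\mathscr F}R(\psi)=Q_0$. A rule
$\psi\in\mathscr F$ attains this infimum if and only if, for every $n\geq1$, it
satisfies {\rm(\ref{opt})} $\mu^n$-almost everywhere on $\{t_n^\psi>0\}$.
\end{theorem}
{\bf Proof.} By Lemma \ref{l2}, the last term of (\ref{id}) lies between $0$
and $b_N-b$, which tends to $0$. So, for {\em every} stopping rule $\psi$,
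\begin{equation}\label{main}
\lim_{N\to\infty}R_N(\psi)=Q_0+\sum_{n=1}^\infty
\int t_n^\psi\Delta_n^\psi\,d\mu^n .
\end{equation}
For $\psi\in\mathscr F$ the left-hand side is $R(\psi)$. Hence
$R(\psi)\geq Q_0$, with equality if and only if $t_n^\psi\Delta_n^\psi=0$
almost everywhere for all $n$, which is the stated condition. For the rule
$\psi_n^*=I_{\{l_n\leq Q_n\}}$ the series in (\ref{main}) is zero. Its
truncations, which belong to $\mathscr F$, therefore have risks tending to
$Q_0$, and $Q_0$ is the infimum. $\Box$

\begin{remark}\label{r2}\rm
The usual verification argument of dynamic programming would treat the
remainder in (\ref{id}) one rule at a time, through the transversality
condition $\int t_N^\psi l_N\,d\mu^N\to0$. That condition is not given for
$\psi^*$, which is not assumed to be truncatable, so the infimum would still
have to be found from the finite-horizon problems. Lemma \ref{l2} removes both
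steps. It does so by exploiting (\ref{bayes}), a standing hypothesis that the
older argument leaves unused at this point. It also gives a rate: by Remark
\ref{r1} and (\ref{id}),
$$
Q_0\leq Q_0^N\leq R_N(\psi^*)\leq Q_0+b_N-b .
$$
For $\pi_1=\pi_2$ and $b=0$, the convergence of $Q_0^N$ to the minimum risk is
classical; see Section 7.2 of \cite{Ferguson} or Theorem 5.2.3 of \cite{Ghosh}.
\end{remark}

We turn to the special forms of the theorem. The problem is called
{\em truncatable} if every rule is. In that case $\mathscr F$ can be the class
of all rules, Theorem \ref{t1} becomes Theorem 5 of \cite{Novikov}, and
$\psi^*$ is optimal. The following sufficient conditions are those of Corollary
1 in \cite{Novikov}, except that the loss need not be bounded.

\begin{lemma}\label{l3}
The problem is truncatable if $b=0$. It is also truncatable if
$R(\psi)<\infty$ implies $P_\theta(\tau_\psi<\infty)=1$ for $\pi_1$-almost all
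$\theta$, and in particular if $\pi_1$ is absolutely continuous with respect to
$\pi_2$.
\end{lemma}
{\bf Proof.} By (\ref{R}) and (\ref{RN}),
$R_N(\psi)-\int t_N^\psi l_N\,d\mu^N$ increases to $R(\psi)$. So it is enough
to show that $\int t_N^\psi l_N\,d\mu^N\to0$ when $R(\psi)<\infty$. The
integral is at most $b_N$, which settles the case $b=0$. In the second case,
(\ref{bayes}) gives
$$
\int t_N^\psi l_N\,d\mu^N\leq
\int E_\theta t_N^\psi w(\theta,\delta_1^B)\,d\pi_1(\theta).
$$
Here $t_N^\psi$ decreases to $0$ $P_\theta$-almost surely for $\pi_1$-almost
all $\theta$, and dominated convergence applies because $b_1<\infty$. For the
last assertion, note that $R(\psi)<\infty$ makes $E_\theta\tau_\psi$ finite for
$\pi_2$-almost all $\theta$. $\Box$

\begin{remark}\label{r3}\rm
The constrained problem is solved by Lagrange multipliers, as in
\cite{Novikov}. Let $\Theta_1,\dots,\Theta_k$ be disjoint measurable subsets of
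$\Theta$, and define $W_i$ like $W$ in (\ref{WN}), integrating over $\Theta_i$
only. Choose $\lambda_i>0$, and carry out the construction above with $c=1$ and
the loss $\sum_i\lambda_iI_{\Theta_i}(\theta)w(\theta,d)$. Suppose that this
problem meets the assumptions of Section \ref{s2} and is truncatable, and let
$\psi$ satisfy the condition of Theorem \ref{t1}. By that theorem and
(\ref{WB}), every procedure $(\psi',\delta)$ obeys
$$
N(\psi)+\sum_{i=1}^k\lambda_iW_i(\psi,\delta^B)=Q_0\leq R(\psi')\leq
N(\psi')+\sum_{i=1}^k\lambda_iW_i(\psi',\delta).
$$
Assume that $W_i(\psi',\delta)\leq W_i(\psi,\delta^B)$ for all $i$. Since $Q_0$
is finite, $N(\psi)\leq N(\psi')$, strictly if one of these $k$ inequalities is
strict. If $N(\psi)=N(\psi')$, equality holds throughout the display. Then
$\psi'$ satisfies the condition of Theorem \ref{t1} too, and each $\delta_n$
gives equality in (\ref{bayes}) almost everywhere on $\{s_n^{\psi'}>0\}$.
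\end{remark}

Finally, let $\pi_1=\pi_2=\pi$, and let $P^\pi$ and $E^\pi$ refer to the law of
the observations with densities $f^n$. Write $r_n=l_n/f^n$ for the posterior
risk, and set
$$
v_N^N=r_N,\qquad q_n^N=c+E^\pi\{v_{n+1}^N\,|\,X_1,\dots,X_n\},\qquad
v_n^N=\min\{r_n,q_n^N\},
$$
and $q_n=\lim_{N\to\infty}q_n^N$. All functions with lower index $n$ are taken
to be $0$ where $f^n=0$. We obtain Theorem 6 of \cite{Novikov}, and its
truncatability hypothesis turns out to be automatic.

\begin{theorem}\label{t2}
If $\pi_1=\pi_2=\pi$, then $\psi$ minimizes $R$ among all stopping rules if and
only if, for every $n\geq1$,
\begin{equation}\label{post}
I_{\{r_n<q_n\}}\leq\psi_n\leq I_{\{r_n\leq q_n\}}
\end{equation}
holds $P^\pi$-almost surely on $\{t_n^\psi>0\}$.
\end{theorem}
{\bf Proof.} By Lemma \ref{l3}, Theorem \ref{t1} applies to the class of all
rules. Almost everywhere on $\{f^n=0\}$ we have $l_n=0$ and, by (\ref{free}),
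$Q_n^N\leq cf^n+l_n=0$. Backward induction now gives $V_n^N=f^nv_n^N$ and
$Q_n^N=f^nq_n^N$, whence $Q_n=f^nq_n$. So (\ref{opt}) is no restriction where
$f^n=0$, and coincides with (\ref{post}) where $f^n>0$. $\Box$

\small
\renewcommand{\refname}{\normalsize REFERENCES}
\end{document}
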